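# ON THE VARIATION OF APPROXIMATE SOLUTIONS OF TWO-STAGE MINIMAX PROBLEMS

Claude

*Autonomous unpublished manuscript*

Hartung solves a two-stage minimax problem with payoffs $f$ and $g$ through the saddle points $z_n$ of $f+r_ng$, where $r_n\downarrow0$. We sharpen his convergence theorem in Hilbert spaces. Let $f$ be semicontinuous and concave-convex with a saddle point. Let $g$ have, apart from separable concave-convex terms, a $\mu$-strongly monotone and $L$-Lipschitz saddle gradient. Then the steps $\|z_{n+1}-z_n\|$ belong to $\ell^p$ with $p=\pi/\arcsin(\mu/L)$. In infinite dimension, every sequence in $\ell^p$ is dominated by the steps of such a problem.

For matrix games with $m$ rows and second payoff in $[0,1]$, the largest number of crossings of a band of fixed width $\varepsilon\in(0,1)$ by the difference quotients of the value is shown to be $m^{1/\varepsilon+o(1)}$.

## 1. Introduction.

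Let $f$ and $g$ be real functions on $X\times Y$, where $x$ maximizes and $y$ minimizes. Suppose that the set $X_f\times Y_f$ of saddle points of $f$ is not empty, and let $v$ be the value of $f$. The *two-stage minimax problem* $\mathscr M_{g/f}$ of Hartung [7] asks for a saddle point of $g$ on $X_f\times Y_f$. His method computes saddle points $z_n=(x_n,y_n)$ of $f+r_ng$, with values $v_n$, for positive $r_n\to0$.

We write u.s.c.-l.s.c. for upper semicontinuous in $x$ and lower semicontinuous in $y$. The main theorem of [7], Theorem 1, assumes the following:

- $X,Y$ are closed convex sets in Hausdorff topological vector spaces;
- $f,g$ are u.s.c.-l.s.c., and each $f+r_ng$ is quasi-concave-convex;
- each $g(\cdot,y)$ is bounded above and each $g(x,\cdot)$ is bounded below;
- for some $(x_0,y_0)\in X_f\times Y_f$, the upper level sets of $g(\cdot,y_0)$ and the lower level sets of $g(x_0,\cdot)$ are compact.

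It concludes that the $z_n$ exist, that $\{x_n\}$ and $\{y_n\}$ have cluster points, that each pair $\hat z$ of these solves $\mathscr M_{g/f}$, and that

$$(v_n-v)/r_n\longrightarrow g(\hat z).\tag{1}$$

By Theorem 2 of [7], $z_n\to\hat z$ in norm if the spaces are reflexive Banach spaces and the compactness condition is replaced by uniform quasi-concave-convexity of $g$. For matrix games, (1) goes back to Mills [15].

No rate of convergence holds for all $f$, since multiplying $f$ by a small constant delays the convergence at will. One can ask instead for a bound on the total movement of the sequence, as Lépingle [14] did for martingales. The length of a Tikhonov path may be infinite [1], so we study the sums $\sum\|z_{n+1}-z_n\|^p$.

For $g=\|y\|^2-\|x\|^2$ in Hilbert spaces and concave-convex $f$, the sum with $p=2$ is finite by an argument of Halpern [6], which Kohlenbach [9] used quantitatively. That argument telescopes a potential, and there is no such potential when $g$ couples $x$ and $y$. For the corresponding operator problems, convergence is known from Browder [3] and Moudafi [16]. The closest quantitative results known to us are the rates of metastability of Körnlein [11] and of Kohlenbach and Pinto [10]. Recent work such as [2, 5] concerns rates for iterative schemes. As far as we know, no summability exponent has been established in the coupled case.

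In §2 we prove summability with

$$p=\frac{\pi}{\arcsin(\mu/L)}$$

for Hilbert spaces, concave-convex $f$, and $g$ whose coupling part has a $\mu$-strongly monotone, $L$-Lipschitz saddle gradient. In §3 we show that, in infinite dimension, $\ell^p$ is exactly the right sequence space for all $0<\mu\le L$. These hypotheses are stronger than those of [7], and some strengthening is necessary. Theorem 1 of [7] allows $f=g=0$ on compact sets, where the $z_n$ are arbitrary. Moreover, by §3, no single exponent serves for all $g$ admitted in Theorem 2 of [7].

Section 4 treats monotone inclusions. Section 5 gives a quantitative form of (1), with the best exponent, for matrix games.

## 2. A variation inequality for the problem $\mathscr M_{g/f}$.

Let $X$ and $Y$ be closed convex subsets of real Hilbert spaces, and give the product its Hilbert norm. Let $r_1>r_2>\cdots$ tend to $0$.

**THEOREM 1.** *Let $0<\mu\le L$ and $p=\pi/\arcsin(\mu/L)$. Assume:*

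(i) *$f$ is u.s.c.-l.s.c. and concave-convex, and has a saddle point.*

(ii) *$g(x,y)=g_0(x,y)-h_1(x)+h_2(y)$, where $h_1,h_2$ are real, convex and l.s.c., and $g_0$ is Fréchet differentiable near $X\times Y$.*

(iii) *The operator $B=(-\nabla_xg_0,\nabla_yg_0)$ satisfies on $X\times Y$*
$$\langle Bz-Bz',z-z'\rangle\ge\mu\|z-z'\|^2,\qquad\|Bz-Bz'\|\le L\|z-z'\|.$$

*Then:*

(iv) *$f+r_ng$ has a unique saddle point $z_n$, the $z_n$ converge in norm to the solution $\hat z$ of $\mathscr M_{g/f}$, and* (1) *holds.*

(v) *Put $h(x,y)=h_1(x)+h_2(y)$ and $\Delta=\langle B\hat z,\hat z-z_1\rangle+h(\hat z)-h(z_1)$. With a constant $K$ depending only on $\mu/L$,*
$$\Big(\sum_{n=1}^\infty\|z_{n+1}-z_n\|^p\Big)^{2/p}\le\frac{K\Delta}{\mu}.$$

Assertion (iv) follows from [7]; the new assertion is (v). It rests on the following lemma. The proof uses the known fact that a fractional derivative of order $\alpha$ is coercive with the factor $\cos(\pi\alpha/2)$, see [4]. The use of the Hilbert transform in time in energy estimates goes back to Kaplan [8].

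**LEMMA 1.** *Let $0<\theta\le\pi/2$, $c=\cos\theta$ and $p=\pi/\theta$. For $0\le i\le N$, let $z_i,b_i$ be vectors of a real Hilbert space and $e_i$ real numbers such that, for $i<j$,*

$$\|(z_i-b_i)-(z_j-b_j)\|\le c\|z_i-z_j\|,\tag{2}$$

$$\langle b_i,z_j-z_i\rangle+e_j-e_i\ge0.\tag{3}$$

*Put $\rho_i=\langle b_N,z_N-z_i\rangle+e_N-e_i$. Then, with $K$ depending only on $\theta$,*

$$\Big(\sum_{k=1}^N\|z_k-z_{k-1}\|^p\Big)^{2/p}\le K\rho_0 .$$

*Proof.* If $c=0$, a translation of the $z_i$ makes $b_i=z_i$. Then (3) gives
$$\|z_k-z_{k-1}\|^2\le\|z_k\|^2-\|z_{k-1}\|^2+2(e_k-e_{k-1}),$$
and the right sides add up to $2\rho_0-\|z_N-z_0\|^2$. This is Halpern's argument. From now on let $c>0$, and put $\alpha=2/p=2\theta/\pi\in(0,1)$.

*Step 1: a bound for the $\rho_i$.* By (3) and (2),
$$\rho_i\ge\langle b_N-b_i,z_N-z_i\rangle\ge(1-c)\|z_N-z_i\|^2 .$$
Using (3) for the pair $0,i$, and $\|b_N-b_0\|\le(1+c)\|z_N-z_0\|$, we obtain
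$$\rho_i-\rho_0\le\langle b_N-b_0,z_0-z_i\rangle\le\frac{1+c}{1-c}\sqrt{\rho_0}\,\big(\sqrt{\rho_0}+\sqrt{\rho_i}\big).$$
Hence

$$0\le\rho_i\le R:=4\rho_0/(1-c)^2 .\tag{4}$$

*Step 2: choice of a time scale.* Among the subsequences containing the indices $0$ and $N$, choose one that maximizes the sum $T$ of the $p$-th powers of the steps, and has as few terms as possible. It inherits (2), (3) and (4), and it suffices to bound $T$. We may therefore assume that it is the whole sequence and that $T>0$. Then the numbers $d_k=\|z_k-z_{k-1}\|$ and $l_k=d_k^p$ are positive, and maximality gives

$$\|z_j-z_i\|^p\le l_{i+1}+\dots+l_j\qquad(i<j).\tag{5}$$

Divide $[0,T]$ into consecutive intervals of lengths $l_1,\dots,l_N$. Let $t_1,\dots,t_N$ be their midpoints, and put $t_0=-T$. Define $\iota(t)=k$ on $[t_k,t_{k+1})$ for $0\le k<N$, and $\iota(t)=N$ both for $t\ge t_N$ and for $t<t_0$. With $w_i=(z_i-b_i)/c$, set
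$$u(t)=z_{\iota(t)}-z_N,\qquad w(t)=w_{\iota(t)}-w_N .$$
These are step functions supported in $[-T,T]$, with values in a finite-dimensional space. We have $u(t)-cw(t)=b_{\iota(t)}-b_N$. We shall estimate $Q(u-cw,u)$ from both sides, where
$$Q(\varphi,\psi)=\int_0^\infty\int_{\mathbf R}\langle\varphi(s),\psi(s)-\psi(s+\sigma)\rangle\,ds\,\frac{d\sigma}{\sigma^{1+\alpha}} .$$

*Step 3: the upper estimate.* Fix $\sigma>0$, and write $i=\iota(s)$, $j=\iota(s+\sigma)$. Then
$$\langle b_i-b_N,z_i-z_j\rangle+\rho_j-\rho_i=\langle b_i,z_i-z_j\rangle+e_i-e_j .$$
For $s\ge-T$ we have $i\le j$, so this is at most $0$ by (3). For $s<-T$ we have $i=N$, so it equals $\rho_j$, which is at most $R$ and vanishes unless $|s+\sigma|\le T$.

The function $\rho_{\iota(\cdot)}$ has compact support, so $\rho_j-\rho_i$ has integral zero in $s$. Thus the inner integral of $Q(u-cw,u)$ is at most $R\min(\sigma,2T)$, and

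$$Q(u-cw,u)\le\frac{R\,(2T)^{1-\alpha}}{\alpha(1-\alpha)} .\tag{6}$$

*Step 4: completing a square.* Let $\hat\varphi(\lambda)=\int\varphi(t)e^{-i\lambda t}dt$. The Hilbert transform
$$H\varphi(t)=\frac1\pi\,\mathrm{p.v.}\!\int\frac{\varphi(s)}{t-s}\,ds$$
has the multiplier $-i\operatorname{sgn}\lambda$. So $U=(\cos\theta)I+(\sin\theta)H$ has the multiplier $e^{-i\theta\operatorname{sgn}\lambda}$, and it preserves the form
$$[\varphi,\psi]=\frac{A}{2\pi}\int|\lambda|^\alpha\operatorname{Re}\langle\hat\varphi,\hat\psi\rangle\,d\lambda,\qquad A=\frac{\Gamma(1-\alpha)}{\alpha}.$$
The classical integral
$$\int_0^\infty(1-e^{i\lambda\sigma})\,\sigma^{-1-\alpha}d\sigma=A|\lambda|^\alpha e^{-i\theta\operatorname{sgn}\lambda}$$
and Plancherel's theorem give $Q(\varphi,\psi)=[\varphi,U\psi]$ for step functions of compact support. Fubini's theorem applies because their transforms are $O(\min(1,|\lambda|^{-1}))$ and $0<\alpha<1$. The real part of the same integral gives, for every $\varphi\in L^2$,
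$$E(\varphi):=\frac12\iint_{s<t}\frac{\|\varphi(t)-\varphi(s)\|^2}{(t-s)^{1+\alpha}}\,ds\,dt=c\,[\varphi,\varphi].$$

By (2), $E(w)\le E(u)<\infty$. Also $[u,Uu]=c[u,u]$. Consequently

$$\begin{aligned}E(Uu-w)&=c\big([u,u]+[w,w]-2[w,Uu]\big)\\&\le2c\big([u,u]-[w,Uu]\big)=2\,Q(u-cw,u).\end{aligned}\tag{7}$$

*Step 5: the lower estimate.* We use the logarithmic singularities of $Hu$, which the step functions $u$ and $w$ cannot cancel. Let $J_j$ be the jump of $u$ at $t_j$, for $0\le j\le N$. Then
$$\pi Hu(t)=\sum_jJ_j\log|t-t_j| .$$

Fix $k\ge1$, so that $\|J_k\|=d_k$. Let $u_k$ equal $z_{k-1}-z_N$ on $(-\infty,t_k)$ and $z_k-z_N$ on $[t_k,\infty)$. The difference $u-u_k$ vanishes for $|s-t_k|<l_k/2$, and
$$\|u(s)-u_k(s)\|\le(2|s-t_k|)^{1/p}\qquad(s\in\mathbf R).$$
For $s\ge-T$ this follows from (5) and the choice of the midpoints. For $s<-T$ it follows from $\|z_N-z_{k-1}\|^p\le T$.

For $t$ in $I_k=(t_k,\,t_k+l_k/64)$, integration by parts gives
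$$\pi(Hu)'(t)=\frac{J_k}{t-t_k}-\int\frac{u(s)-u_k(s)}{(t-s)^2}\,ds .$$
Where the integrand is not zero, $|t-s|\ge|s-t_k|/2$. So the norm of the integral is at most
$$8\int_{l_k/2}^\infty(2\sigma)^{1/p}\sigma^{-2}d\sigma=\frac{16}{1-1/p}\,\frac{d_k}{l_k}\le32\,\frac{d_k}{l_k}.$$
The first term has norm at least $64d_k/l_k$. Hence the component of $(Hu)'$ in the direction of $J_k$ is at least $32d_k/(\pi l_k)$ on $I_k$, and
$$\|Hu(t)-Hu(s)\|\ge10\,(d_k/l_k)\,|t-s|\qquad(s,t\in I_k).$$

The intervals $I_k$ are disjoint, and $u,w$ are constant on each of them. Since $d_k^2=l_k^\alpha$, we get

$$E(Uu-w)\ge\frac{\sin^2\theta}{2}\sum_{k=1}^N\frac{100\,d_k^2}{l_k^2}\cdot\frac{(l_k/64)^{3-\alpha}}{(2-\alpha)(3-\alpha)}\ge2^{-15}\,T\sin^2\theta .\tag{8}$$

Now (4), (6), (7) and (8) yield
$$T^{2/p}=T^\alpha\le\frac{2^{19}\rho_0}{\alpha(1-\alpha)(1-c)^2\sin^2\theta}.\qquad\blacksquare$$

*Proof of Theorem 1.* By (ii) and (iii), the functions $g(x,\cdot)$ and $-g(\cdot,y)$ are l.s.c. and $\mu$-strongly convex. They are therefore bounded below and uniformly quasi-convex, and their lower level sets are weakly compact. Convex l.s.c. functions are weakly l.s.c. So Theorem 1 of [7] applies in the weak topologies, and Theorem 2 of [7] applies as well. This gives (iv), with uniqueness following from strict concave-convexity.

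Put $z_\infty=\hat z$ and $r_\infty=0$. For $1\le n\le\infty$, the optimality conditions of the two players add up to
$$f(x_n,y)-f(x,y_n)+r_n\big(\langle Bz_n,z-z_n\rangle+h(z)-h(z_n)\big)\ge0$$
for all $z=(x,y)\in X\times Y$. Let $i<j\le\infty$, and add the cases $(n,z)=(i,z_j)$ and $(n,z)=(j,z_i)$. The terms with $f$ cancel, leaving

$$(r_i-r_j)\big(\langle Bz_i,z_j-z_i\rangle+h(z_j)-h(z_i)\big)\ge r_j\langle Bz_j-Bz_i,z_j-z_i\rangle\ge0.\tag{9}$$

Let $\tau=\mu/L^2$ and $\theta=\arcsin(\mu/L)$, and put $b_i=\tau Bz_i$, $e_i=\tau h(z_i)$. Then (9) gives (3). Condition (iii) gives (2), because $1-2\tau\mu+\tau^2L^2=\cos^2\theta$. Lemma 1, applied to $z_1,\dots,z_N,z_\infty$, shows that
$$\Big(\sum_{n<N}\|z_{n+1}-z_n\|^p\Big)^{2/p}\le K\tau\Delta\le K\Delta/\mu .$$
Letting $N\to\infty$ proves (v). ∎

**COROLLARY 1.** *Under* (i)–(iii), *at most $(K\Delta/\mu)^{p/2}\varepsilon^{-p}$ steps have length at least $\varepsilon$. If $X$, $Y$, $h_1$, $h_2$ are bounded, their number is $O(\varepsilon^{-p})$ uniformly in $f$ and $\{r_n\}$.*

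*Proof.* The first statement follows from (v). In the second case $B$ is bounded on $X\times Y$, so $\Delta$ has a bound independent of $z_1$ and $\hat z$. ∎

For example, let $g(x,y)=-k_1(x)+\langle Sx,y\rangle+k_2(y)$, where $k_1,k_2$ are l.s.c. and $\mu$-strongly convex, and $S$ is linear with norm $\kappa>0$. Take $g_0=\frac\mu2(\|y\|^2-\|x\|^2)+\langle Sx,y\rangle$. Then $B-\mu I$ is skew, so (iii) holds with $L^2=\mu^2+\kappa^2$. Thus $p=\pi/\arctan(\mu/\kappa)$, and no smoothness of $k_1,k_2$ is needed.

## 3. The exterior penalty method and the exactness of the exponent.

The extremal examples occur already in the exterior penalty method of [7, §3]. Let $X=Y$ be the complex space $\ell^2$, regarded as a real Hilbert space with $\langle x,y\rangle=\operatorname{Re}\sum x_k\bar y_k$. For $0<\mu\le L$, put $\kappa=\sqrt{L^2-\mu^2}$ and
$$g(x,y)=\frac\mu2\big(\|y\|^2-\|x\|^2\big)+\kappa\langle ix,y\rangle .$$
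Here $B(x,y)=(\mu x+i\kappa y,\ \mu y+i\kappa x)$. The map $(x,y)\mapsto(iy,ix)$ is a skew isometry, so (ii) and (iii) hold with $h_1=h_2=0$.

**THEOREM 2.** *Let $p=\pi/\arcsin(\mu/L)$, and let $d_n>0$ satisfy $\sum d_n^p<\infty$. There are a convex Lipschitz function $P\ge0$ on $\ell^2$ having a zero, and a strictly decreasing null sequence $\{r_n\}$, such that for $f(x,y)=P(y)-P(x)$ and the above $g$,*
$$\|z_{n+1}-z_n\|\ge d_n\qquad\text{for all }n.$$
*In particular, there is a problem satisfying* (i)–(iii) *for which $\sum\|z_{n+1}-z_n\|^q=\infty$ for every $0<q<p$.*

*Proof.* Put $\theta=\arcsin(\mu/L)$, $\alpha=2/p$ and $\gamma=\mu+i\kappa=Le^{i(\pi/2-\theta)}$. We first construct a bounded curve $\zeta:[0,1]\to\ell^2$ and a constant $c'>0$ such that, for $\sigma=t-s>0$,

$$\langle\gamma\zeta(s),\zeta(t)-\zeta(s)\rangle\ge\mu\sigma/2,\qquad\|\zeta(t)-\zeta(s)\|^2\ge c'\sigma^\alpha .\tag{10}$$

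If $\mu=L$, take $\zeta(t)=(1+t,\mathbf 1_{[0,t]})$ in $\mathbf C\oplus L^2[0,1]\cong\ell^2$.

If $\mu<L$, then $\alpha<1$, and $1-(1-\omega)^\alpha=\sum_{k\ge1}a_k\omega^k$ for $|\omega|\le1$, with $a_k>0$ and $\sum a_k=1$. We add a drift to a screw line in the sense of von Neumann and Schoenberg [17]:
$$\zeta(t)=\big(1+t,\ \sqrt{a_1}\,e^{it},\ \sqrt{a_2}\,e^{2it},\dots\big).$$
Since $1-e^{-i\sigma}=2\sin(\sigma/2)\,e^{i(\pi-\sigma)/2}$, the inner product in (10) equals
$$\mu(1+s)\sigma-\operatorname{Re}\big[\gamma(1-e^{-i\sigma})^\alpha\big]=\mu(1+s)\sigma-L\Big(2\sin\frac\sigma2\Big)^\alpha\sin\frac{\alpha\sigma}2 .$$
This is at least $\mu\sigma-L\alpha\sigma/2\ge\mu\sigma/2$, because $\sigma\le1$ and $\alpha=2\theta/\pi\le\sin\theta$. Further,
$$\|\zeta(t)-\zeta(s)\|^2\ge2\operatorname{Re}(1-e^{-i\sigma})^\alpha\ge2(2\sigma/\pi)^\alpha\cos\theta .$$
So (10) holds in both cases.

Let $t_1=0$ and $t_{n+1}-t_n=d_n^p/\sum_kd_k^p$, and put $t_\infty=1$. Set $\zeta_n=\Lambda\zeta(t_n)$. By (10), we can fix $\Lambda$ so large that $\|\zeta_{n+1}-\zeta_n\|\ge d_n$ for all $n$. Define affine functions
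$$A_n(x)=\eta_n-\langle\gamma\zeta_n,x-\zeta_n\rangle,\qquad\eta_n=\Lambda^2\mu(t_{n+1}-t_n)/2 .$$
They have a common Lipschitz constant, and $A_n(\zeta_j)\le M$ for all $n,j$ with some $M>0$. By (10), $A_n(\zeta_j)\le0$ for $n<j\le\infty$. Put
$$r_1=1,\qquad r_{n+1}=r_n\min(1/2,\ \eta_n/M),\qquad P=\max\big(0,\ \sup_nr_nA_n\big).$$
Then $P$ is convex and Lipschitz, and $P(\zeta_\infty)=0$. So $f$ satisfies (i).

At the point $\zeta_n$, the terms $r_jA_j$ with $j<n$ are at most $0$, and those with $j>n$ are at most $r_{n+1}M\le r_n\eta_n$. Thus $P(\zeta_n)=r_nA_n(\zeta_n)$, which implies

$$-r_n\gamma\zeta_n\in\partial P(\zeta_n).\tag{11}$$

Since $B(\zeta_n,\zeta_n)=(\gamma\zeta_n,\gamma\zeta_n)$, relation (11) says that $\zeta_n$ minimizes both convex functions $P+r_ng(\zeta_n,\cdot)$ and $P-r_ng(\cdot,\zeta_n)$. Hence $z_n=(\zeta_n,\zeta_n)$, and the first statement follows. For the second, take $d_n^p=1/(n\log^2(n+1))$. ∎

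## 4. Regularization of monotone inclusions.

Lemma 1 does not require the operators to come from payoff functions.

**THEOREM 3.** *Let $\mathcal A$ be a monotone, possibly set-valued operator in a real Hilbert space, with a zero $z_*$. Let $\Phi$ be Lipschitz on the domain of $\mathcal A$ with constant $c\in[0,1)$. Suppose that $r_1>r_2>\dots>0$ and*
$$0\in\mathcal Az_n+r_n(z_n-\Phi z_n).$$
*Then, with $p=\pi/\arccos c$ and $K$ depending only on $c$,*
$$\Big(\sum_n\|z_{n+1}-z_n\|^p\Big)^{2/p}\le K\langle z_*-\Phi z_*,z_*-z_1\rangle .$$
*In infinite dimension the exponent cannot be lowered for any $c$.*

*Proof.* Put $z_\infty=z_*$ and $r_\infty=0$. Monotonicity of $\mathcal A$ gives (9) with $B=I-\Phi$ and $h=0$. Apply Lemma 1 with $b_i=Bz_i$ and $e_i=0$.

For the last statement, use the construction of §3 with $L=1$ and $\mu=\sqrt{1-c^2}$. Take $\mathcal A=\mu\,\partial P$ and $\Phi z=(1-\mu\gamma)z$. Then $|1-\mu\gamma|=c$, and by (11) the points $\zeta_n$ solve the inclusions. ∎

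With $\mathcal A=I-S$, where $S$ is nonexpansive and has a fixed point, the inequality covers the viscosity path $z_t=t\Phi z_t+(1-t)Sz_t$ of [16], for which $r=t/(1-t)$.

## 5. A note on matrix games.

Let $f(x,y)=x^{\mathsf T}Fy$ and $g(x,y)=x^{\mathsf T}Gy$ on two simplices. The saddle points need not converge, but (1) holds. Let $v(r)$ be the value of $F+rG$, and put $q(r)=(v(r)-v(0))/r$.

**DEFINITION 1.** Let $N(m,\varepsilon)$ be the supremum of all $N$ for which there are matrices $F,G$ with $m$ rows and equally many columns, the entries of $G$ lying in $[0,1]$, a real number $a$, and parameters $r_1>s_1>\dots>r_N>s_N>0$ such that
$$q(r_i)\ge a+\varepsilon,\qquad q(s_i)\le a\qquad(1\le i\le N).$$

The next proof borrows two devices. One is the testing of a triangular pattern against the Hilbert kernel, as in Kwapień and Pełczyński [13]. The other is the comparison of numbers through their residues modulo a random prime, known from communication complexity [12].

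**THEOREM 4.** *For $0<\varepsilon<1$,*
$$N(m,\varepsilon)\le(4m)^{1/\varepsilon}\qquad\text{and}\qquad\lim_{m\to\infty}\frac{\log N(m,\varepsilon)}{\log m}=\frac1\varepsilon .$$

*Proof. The upper bound.* Let $x_i$ be optimal in $F+r_iG$ and $y_j$ optimal in $F+s_jG$. Write $g_{ij}=g(x_i,y_j)$. Then
$$r_i(a+\varepsilon-g_{ij})\le f(x_i,y_j)-v(0)\le s_j(a-g_{ij}),$$
so $(r_i-s_j)(g_{ij}-a)\ge r_i\varepsilon$. Thus $g_{ij}\ge a+\varepsilon$ for $i\le j$, and $g_{ij}\le a$ for $i>j$.

Put $k_{ij}=\pi\int_{j-1}^jH\mathbf 1_{[i-1,i]}(t)\,dt$. This matrix is skew and positive above the diagonal, and
$$\sum_{i<j}k_{ij}=\sum_{j=2}^N\int_{j-1}^j\log\frac{t}{t-j+1}\,dt=N\log N .$$
For $1\le l\le m$, let $\varphi_l$ equal the $l$-th coordinate of $x_i$ on $[i-1,i)$, and vanish outside $[0,N)$. The coordinates of $Gy_j$ lie in $[0,1]$, so

$$\varepsilon N\log N\le\sum_{i,j}k_{ij}\Big(g_{ij}-\frac12\Big)\le\sum_{l=1}^m\frac\pi2\int_0^N|H\varphi_l| .\tag{12}$$

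By a theorem of Stein and Weiss [18], if $D\subset\mathbf R$ has finite measure and $\lambda>0$, the set $\{\pi|H\mathbf 1_D|>\lambda\}$ has measure $2|D|/\sinh\lambda$. Let $|D|=N\nu$ with $0<\nu\le1$. Splitting the integral at $\lambda=2\nu$, we get
$$\frac\pi2\int_0^N|H\mathbf 1_D|\le\frac12\int_0^\infty\min\Big(N,\frac{2N\nu}{\sinh\lambda}\Big)d\lambda\le N\nu(1+\log\coth\nu)\le N\nu\log\frac4\nu .$$
The last step uses $\nu\coth\nu\le\coth1<4/e$.

The function $\nu\log(4/\nu)$ is concave, and $\varphi_l=\int_0^1\mathbf 1_{\{\varphi_l>t\}}dt$. So the same bound holds for $\varphi_l$, with $\nu$ replaced by its mean $\nu_l$ over $[0,N]$. Since $\sum\nu_l=1$, the right side of (12) is at most $N\log(4m)$. This proves the upper bound.

*The lower bound.* Fix integers $1\le b\le d$ with $b/d>\varepsilon$, and let $k$ be large. Identify the columns $1,\dots,n$, where $n=k^d$, with the words of length $d$ over $\{0,\dots,k-1\}$ in lexicographic order. A row consists of

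- one of the first $\lceil(\log_2k)^2\rceil$ primes, and $d$ residues modulo that prime;
- a set $S\subset\{1,\dots,d\}$ of size $b$, and a digit for each position in $S$.

These primes are bounded by a power of $\log k$, so there are $k^{b+o(1)}$ rows.

To define the entry of $G$ in column $j$, compare the residues of the row with those of the digits of $j$. If all agree, the entry is $1$. Otherwise consider the first position of disagreement. If it is outside $S$, the entry is $1/2$. If it is in $S$, the entry is $1$ when the digit of the row is smaller than that of $j$, and $0$ otherwise.

The mixed strategy $x_i$ draws the prime and $S$ uniformly and independently, and takes the residues and digits of the word $i$. Let $g_{ij}$ be its payoff in $G$ against column $j$. Then $g_{ii}=1$.

For $i\ne j$, the first position where the words differ is found correctly unless the prime divides the difference of the two digits there. This has probability at most $1/\log_2k$. That position lies in $S$ with probability $b/d$. Hence $g_{ij}$ is within $1/\log_2k$ of $\frac12+\frac b{2d}\operatorname{sgn}(j-i)$. Put $a=(1-\varepsilon)/2$. For large $k$ there is therefore an $\eta\in(0,1)$ with
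$$g_{ij}\ge a+\varepsilon+\eta\quad(i\le j),\qquad g_{ij}\le a-\eta\quad(i>j).$$

Put $r_i=\eta^{2i-1}$ and $s_i=\eta^{2i}$ for $i<n$, and $s_n=0$. Define $F_{lj}=s_j(a-G_{lj})$. The last column of $F$ is zero, and $x_n$ secures $0$ in $F$, so $v(0)=0$. For $j<n$, column $j$ of $F+s_jG$ is constantly $s_ja$, so $q(s_j)\le a$.

For $i<n$, the payoff of $x_i$ against column $j$ of $F+r_iG$ is $r_ig_{ij}+s_j(a-g_{ij})$. If $j\ge i$, then $s_j\le\eta r_i$, and this payoff is at least $r_i(a+\varepsilon)$. If $j<i$, it is at least $s_j\eta\ge r_i\ge r_i(a+\varepsilon)$. Thus $q(r_i)\ge a+\varepsilon$.

We have obtained $N=k^d-1$ with $k^{b+o(1)}$ rows. Since rows may be repeated, $N(m,\varepsilon)$ is nondecreasing in $m$, and so
$$\liminf_{m\to\infty}\frac{\log N(m,\varepsilon)}{\log m}\ge\frac db .$$
Letting $d/b$ increase to $1/\varepsilon$ completes the proof. ∎
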